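# Connectivity Covering Constraints as One Transportation Problem: Undirected Networks with Arbitrary Requirements and Directed Networks with a Uniform Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\kappa(X)$ be the capacity entering a vertex set $X$ of a network, and let $R(X)$ be the largest connectivity requirement across $X$. Source location and node-cost edge-connectivity augmentation both ask for a cheap vector $x\ge0$ with $x(X)+\kappa(X)\ge R(X)$ for all $X$. For an undirected network with a uniform requirement, these constraints are known to reduce to laminar ones. We study undirected networks with arbitrary pairwise requirements and directed networks with a uniform demand, both with integer data. In each case we construct in polynomial time a laminar family, and from it a single transportation problem that is feasible exactly when $x$ satisfies all the constraints. Hence the matroid underlying Frank's augmentation polyhedron is a gammoid. Conversely, every gammoid occurs as a minor.

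As consequences, minimum-cost source location with sources of capacity at most two is solvable in polynomial time, while capacity three is NP-hard. A connected undirected multigraph can be augmented optimally in polynomial time when each new degree must come from a polynomially bounded list whose consecutive elements differ by at most two. Finally, any monotone separable cost can be minimized over the integer solutions in randomized time $2^{\mathrm O(\delta)}$ times a polynomial, where $\delta$ is the largest deficiency of a single set.

## 1 Introduction

Let $\mathcal N=(V,E,c)$ be a loopless directed network with $|V|=n$ and capacities $c:E\to\mathbb Z_+$. For $X\subseteq V$, let $\kappa(X)$ be the total capacity of the arcs entering $X$. An undirected edge is regarded as two opposite arcs of equal capacity. Given a requirement function $R:2^V\to\mathbb Z_+$ with $R(\emptyset)=0$, we study the polyhedron

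$$P=\{x\in\mathbb R_+^V\mid x(X)+\kappa(X)\ge R(X)\quad(X\subseteq V)\},\tag{1}$$

where $x(X)=\sum_{v\in X}x(v)$. We consider two cases.

**(U)** The network is undirected. Each pair of elements of $V\cup\{s\}$, where $s$ is a new element, has a requirement $r(a,b)\in\mathbb Z_+$, and $R(X)=\max\{r(a,b)\mid a\in X,\ b\notin X\}$.

**(D)** The network is directed, and $R(X)=k$ for every nonempty $X$.

Case (U) covers undirected source location with arbitrary demands and augmentation with local edge-connectivity requirements. Case (D) is directed source location with a uniform demand (see Section 3).

Sakashita, Makino and Fujishige [18] treated undirected networks with a uniform requirement. There only the extreme sets [23] matter in (1). These form a laminar family, which allows separable monotone concave costs to be minimized in polynomial time. In (U) and (D) the relevant sets may cross, and there may be exponentially many of them. Frank [8] showed that $P$ is still a contra-polymatroid, so linear costs are handled by the greedy algorithm. This property alone does not suffice for fixed charges or parity conditions, since matching in a general polymatroid needs exponentially many oracle calls (see [21]).

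We show that a laminar family still governs $P$. It is a family $\mathcal L$ with a root $a_Y\in Y$ for each $Y\in\mathcal L$, and it defines the following problem $\mathbf T(x)$ of shipping divisible items into bins.

- Each $v\in V$ is a bin of capacity $\kappa(\{v\})+x(v)$. Each $Y\in\mathcal L$ is a further bin of capacity $R(Y)$.
- Each arc $e$ is an item of amount $c(e)$. It may be shipped to its two ends and to every $Y\in\mathcal L$ that contains exactly one of them.
- Each $Y\in\mathcal L$ is also an item, of amount $R(Y)$. It may be shipped to $a_Y$ and to every $W\in\mathcal L$ with $a_Y\in W\subsetneq Y$.

Our main theorem states that, in cases (U) and (D), $\mathcal L$ can be found in polynomial time so that

$$x\in P\iff \mathbf T(x)\text{ is feasible}\qquad(x\in\mathbb R^V_+).$$

Each requirement calls for its own flow, and these flows do not compete for capacity. Nevertheless, a single flow tests all of them. It follows that the matroids associated with $P$ are, up to minors, exactly the gammoids. This makes matching theory and linear algebra applicable to (1). Table 1 lists the results.

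**Table 1: Algorithmic results**

| Problem | Setting | Result |
|---|---|---|
| Cheapest set of sources of capacity $\le2$ | (U), (D) | polynomial |
| The same with capacity $\le 3$ | (U), (D) | NP-hard |
| Smallest augmentation with degree lists in $\{0,\dots,N\}$, steps $\le2$ | connected undirected multigraphs | polynomial in the graph size and $N$ |
| Monotone separable cost, integer $x$ | (U), (D) | $\mathrm O^*(2^{\mathrm O(\delta)})$, randomized |
| The same with polynomially bounded integer costs | (U), (D) | $\mathrm O^*(2^{\delta})$, randomized |
| Weighted source location, in-demand $k$ and out-demand $l$ | directed | $\mathrm O^*(2^{\mathrm O(k+l)})$, randomized |

Here $\delta=\max_X(R(X)-\kappa(X))$, and $\mathrm O^*$ hides factors polynomial in the input size and the parameter. The base 2 in $\mathrm O^*(2^\delta)$ is optimal under the randomized form of the Set Cover Conjecture [6].

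For a single sink, the description of $P$ by one flow is classical. For many requirements, the closest structural results that we know state that the minimal deficient sets [20], or the solid sets of a digraph [2], are subtrees of a tree. Source location with *unit* costs is polynomial in both of our cases [1, 2, 11]. With general costs and demands the undirected problem is strongly NP-hard [19]. Kortsarz and Nutov [14] solved it in pseudo-polynomial time on trees, and in linear time for demands at most three. Recent work on augmentation includes a near-linear algorithm for a uniform requirement [4] and algorithms parameterized by the number of new links [13]. We remark that $\delta$ bounds neither the size of a solution nor the requirements. A theorem in the same spirit as ours, about a different matroid, is Pap's result that Mader matroids are gammoids [17].

Section 2 collects basic facts, and Section 3 describes the two network problems. Section 4 proves the main theorem and its converse. Sections 5 and 6 give the algorithms based on matching and on linear algebra, respectively.

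## 2 Definitions and Preliminaries

Put $p=R-\kappa$. Two sets $X,Y$ *overlap* if $X\cap Y$, $X-Y$ and $Y-X$ are all nonempty. Overlapping sets satisfy at least one of

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\qquad p(X)+p(Y)\le p(X-Y)+p(Y-X).\tag{2}$$

In case (U) this is the skew-supermodularity proved by Frank [8]. In case (D) the first inequality holds because $\kappa$ is submodular.

A *subpartition* of $A\subseteq V$ is a possibly empty family of disjoint nonempty subsets of $A$. Its *value* is the sum of $p$ over its members, and $\hat p(A)$ denotes the largest such value. A nonempty set $X$ is *essential* if $p(X)$ is strictly larger than the value of every subpartition of $X$ other than $\{X\}$. In particular, $\hat p(X)=p(X)>0$, and $p(Z)<p(X)$ for all $Z\subsetneq X$. Let $\mathcal M(A)$ be the family of maximal essential subsets of $A$.

The next three lemmas belong to the standard theory [8, 9]. We prove them in the form needed later.

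**Lemma 1** *The function $\hat p$ is supermodular.*

**Proof.** Given $A$ and $B$, consider the multisets $\mathcal H$ of nonempty sets with $\sum_{X\in\mathcal H}\chi_X\le\chi_A+\chi_B$. Choose one that maximizes $\sum p(X)$, then minimizes $\sum|X|$, and then maximizes $\sum|X|^2$. Its value is at least $\hat p(A)+\hat p(B)$, and by (2) no two members overlap. One copy of each maximal member gives a subpartition of $A\cup B$. The remaining members form a subpartition of $A\cap B$. □

Thus $P$ is the integral contra-polymatroid defined by $\hat p$.

**Lemma 2** (a) *A vector $x\ge0$ lies in $P$ if and only if $x(X)\ge p(X)$ for every essential $X$.*

(b) *The union of two intersecting essential sets is essential. In particular, the members of $\mathcal M(A)$ are disjoint.*

**Proof.** Among the subpartitions of $A$ of value $\hat p(A)$, one that minimizes $\sum|X|^2$ consists of essential sets. This proves (a).

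For (b), let $X,Y$ be intersecting essential sets, and suppose that $U=X\cup Y$ is not essential. Take an optimal subpartition of $U$ into essential sets. As $\hat p(U)>0$, it has a member $W$. Then $W\ne U$ and $\hat p(U)=\hat p(W)+\hat p(U-W)$. One of $X$ and $Y$, say $X$, meets both $W$ and $U-W$. Lemma 1 gives

$$\begin{aligned}\hat p(X)+\hat p(W)&\le\hat p(X\cap W)+\hat p(X\cup W),\\ \hat p(X\cup W)+\hat p(U-W)&\le\hat p(X-W)+\hat p(U).\end{aligned}$$

Adding these yields $p(X)\le\hat p(X\cap W)+\hat p(X-W)$, although $X$ is essential. □

Call $x\in\mathbb R_+^A$ *$A$-feasible* if $x(Z)\ge p(Z)$ for all $Z\subseteq A$.

**Lemma 3** *A minimal $A$-feasible vector $x$ satisfies $x(X)=p(X)$ for all $X\in\mathcal M(A)$ and vanishes outside these sets. The family $\mathcal M(A)$ can be computed in polynomial time.*

**Proof.** Call $Z\subseteq A$ *tight* if $x(Z)=p(Z)$. For each $w$ with $x(w)>0$, let $D_w$ be a minimal tight set containing $w$. If another subpartition of $D_w$ had value at least $p(D_w)$, its members would be tight and one of them would contain $w$. Hence $D_w$ is essential.

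Let $X_1,\dots,X_t$ be the unions of the connected components of the family $\{D_w\}$. They are disjoint, cover the support of $x$, and are essential by Lemma 2. They are also tight, because the sets $Z$ with $x(Z)=\hat p(Z)$ are closed under union by Lemma 1.

A set $X\in\mathcal M(A)$ contains every $X_i$ that it meets. Therefore $p(X)\le x(X)=\sum_{X_i\subseteq X}p(X_i)$, which forces $X$ to be one of the $X_i$. Since each $X_i$ lies in a member of $\mathcal M(A)$, we obtain $\mathcal M(A)=\{X_1,\dots,X_t\}$.

For any $w\in B\subseteq A$, the minimum of $x(Z)-p(Z)$ over $w\in Z\subseteq B$ is found by $\mathrm O(n^2)$ minimum cut computations. Starting from a large feasible vector, we can therefore lower each coordinate in turn as far as possible and reach a minimal one. We then find $D_w$ by discarding vertices from $A$ for as long as a tight set containing $w$ remains. □

The lowering procedure preserves integrality, so every integer point of $P$ dominates a minimal point that is integral.

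We also use the supply–demand form of Hall's theorem. All items of a transportation problem can be shipped if and only if, for every set $Q$ of bins, the items whose admissible bins all lie in $Q$ have total amount at most the capacity of $Q$. With integer data the shipment can be chosen integral.

A *gammoid* is a matroid whose independent sets are the subsets of a given vertex set of a digraph that can be reached by disjoint paths from a fixed set of vertices. Equivalently, it is a contraction of a transversal matroid [21].

## 3 Network Problems Described by the Constraints

### 3.1 Source Location

A supply $x(v)$ is installed at each vertex. Each vertex $v$, on its own, must be able to draw a flow of value $d(v)$ from the supplies. By the max-flow min-cut theorem, this means that $x(X)+\kappa(X)\ge d(v)$ whenever $v\in X$. An undirected instance is thus of type (U), with $r(v,s)=d(v)$ and all other requirements zero. A directed instance with $d\equiv k$ is of type (D). The classical weighted problem charges a fixed price at each vertex with $x(v)>0$.

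Uniformity cannot be dropped in (D). Take sinks $t,t'$ of demand one, three vertices $a,b,b'$ of demand zero, and unit arcs $at,at',bt,b't'$. The minimal supplies $\chi_a$ and $\chi_b+\chi_{b'}$ have different sums, so the feasible region is not a contra-polymatroid.

### 3.2 Edge-connectivity Augmentation

Let $G$ be a connected undirected multigraph on $V$, and let $r(v,s)=0$ for all $v$. An *augmentation* is a loopless multigraph $H$ on $V$ such that $G+H$ has $r(a,b)$ edge-disjoint paths between each pair $a,b\in V$. The following is a form of Frank's theorem [8].

**Lemma 4** *An integer vector $x$ is the degree vector of an augmentation with $\gamma$ edges if and only if $x\in P$, $x(V)=2\gamma$, and $x(v)\le\gamma$ for all $v$.*

**Proof.** Necessity is clear. For sufficiency, join a new vertex $z$ to each $v$ by $x(v)$ edges. All requirements then hold. The degree of $z$ is even, and no cut edge is incident with $z$. Under these two conditions, Mader's theorem [15] splits off all edges at $z$ in pairs while preserving the local edge-connectivities on $V$.

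If a loop arises at $v$, then $x(v)\le\gamma$ implies that some new edge $ab$ avoids $v$. Replacing these two edges by $va$ and $vb$ keeps all degrees, decreases no cut, and reduces the number of loops. □

## 4 The Transportation Model

A *skeleton* is a laminar family $\mathcal L$ of essential sets, with a root $a_Y\in Y$ for each $Y\in\mathcal L$, that has the following properties.

**(S1)** If $Y\in\mathcal L$ and $a_Y\in Z\subseteq Y$, then $R(Z)\ge R(Y)$.

**(S2)** Every essential set $Z$ lies in a member of $\mathcal L$. If $X$ is the smallest such member, then $R(Z)=R(X)$, and $Z$ contains the root of every $Y\in\mathcal L$ with $Y\subseteq X$ and $Y\cap Z\ne\emptyset$.

Thus an essential set may overlap a member of $\mathcal L$ only if it contains that member's root. For example, a star with unit edges whose only positive demand is $n-1$ at the center has $2^{n-1}-1$ essential sets. The family $\{V\}$, rooted at the center, is a skeleton.

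### 4.1 Structural Properties of Essential Sets

We begin with case (U). A set *separates* a pair if it contains exactly one of its elements. Fix a linear order on the pairs of $V\cup\{s\}$ in which a pair of larger requirement is higher. The *label* $\ell(X)$ of a nonempty $X\subseteq V$ is the highest pair separated by $X$, written $(a,b)$ with $a\in X$. Then $R(X)=r(a,b)$. Ordering terminals to obtain laminar cuts is familiar from work on Gomory–Hu trees; see [12].

**Lemma 5** *In case* (U), *overlapping essential sets $X,Y$ satisfy*

$$R(X-Y)+R(Y-X)<R(X)+R(Y),\tag{3}$$

*and $\ell(X\cup Y)$ equals $\ell(X)$ or $\ell(Y)$.*

**Proof.** We have $p(X-Y)<p(X)$ and $p(Y-X)<p(Y)$. Adding the posimodular inequality $\kappa(X-Y)+\kappa(Y-X)\le\kappa(X)+\kappa(Y)$ gives (3).

Let $\ell(X)=(a,b)$ and $\ell(Y)=(a',b')$, where the first pair is at least as high as the second. Every pair separated by $X\cup Y$ is separated by $X$ or by $Y$. Hence $\ell(X\cup Y)=(a,b)$ if $b\notin Y$.

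Suppose that $b\in Y$. Then $Y-X$ separates $\{a,b\}$, and (3) gives $R(X-Y)<R(Y)$. So $X-Y$ separates no pair of requirement at least $R(Y)$. Since $a'\notin X-Y$, we get $b'\notin X-Y$, and thus $X\cup Y$ separates $\{a',b'\}$. Its label $(a'',b'')$ therefore has requirement at least $R(Y)$. Since $b''\notin X-Y$, we also have $a''\notin X-Y$, that is, $a''\in Y$. Hence $Y$ separates this pair, and $(a'',b'')=(a',b')$. □

In case (D), an essential set $X$ is *in-solid*, which means that $\kappa(Z)>\kappa(X)$ for all nonempty $Z\subsetneq X$. We need the Helly property of such sets, which is known from [2, 10].

**Lemma 6** *In case* (D), *pairwise intersecting essential sets have a common vertex.*

**Proof.** Otherwise let $X_1,\dots,X_h$ be a minimal subfamily with empty intersection, so that $h\ge3$. The sets $Y_i=\bigcap_{j\ne i}X_j$ are nonempty and disjoint. With cyclic indices, $X_{i+1}$ contains both $Y_i$ and $Y_{i+2}$, and hence $\kappa(Y_i)>\kappa(X_{i+1})$. However, an arc enters at most one $Y_i$, and if it enters one, it enters some $X_j$. Thus $\sum_i\kappa(Y_i)\le\sum_j\kappa(X_j)$, a contradiction. □

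### 4.2 A Polynomial Construction

**Algorithm SKELETON**

**Input:** An instance of type (U) or (D).

**Output:** A skeleton $\mathcal L$.

**Step 0.** Put $\mathcal L:=\mathcal M(V)$.

**Step 1.** While $\mathcal L$ has an unprocessed member $X$, choose its root and add its children to $\mathcal L$ as follows.

- **(1-U)** In case (U), $a_X$ is the first entry of $\ell(X)$. The children are the maximal sets among the essential subsets of $X$ whose label differs from $\ell(X)$.
- **(1-D)** In case (D), $a_X$ is a vertex of $X$ that lies in every essential set overlapping $X$. The children are the members of $\mathcal M(X-a_X)$.

**Step 2.** Output $\mathcal L$ with its roots. □

**Theorem 7** *In cases* (U) *and* (D), *Algorithm* SKELETON *computes a skeleton with at most $2n-1$ members in polynomial time.*

**Proof.** Children are proper subsets of their parent. The children of one set are disjoint, by Lemma 2 and, in case (U), Lemma 5. Hence $\mathcal L$ is laminar and has at most $2n-1$ members. Property (S1) is immediate in both cases, and every essential set lies in a member of $\mathcal M(V)$.

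*Case* (U). Let $Z$ be essential, and let $X$ be the smallest member of $\mathcal L$ containing it. Since $Z$ lies in no child of $X$, we have $\ell(Z)=\ell(X)$. Write this label as $(a,b)$. Then $R(Z)=R(X)$ and $a_X=a\in Z$.

Let $Y\in\mathcal L$ be a proper subset of $X$ that meets $Z$, and let $\ell(Y)=(a',b')$. Suppose that $a'\notin Z$. The choice of $X$ gives $Z\not\subseteq Y$, so $Z$ and $Y$ overlap.

If $a\notin Y$, then $Z-Y$ separates $\{a,b\}$ and $Y-Z$ separates $\{a',b'\}$, contrary to (3). Hence $a\in Y$, and $Y$ separates $\{a,b\}$. As $a'\notin\{a,b\}$, the pair $\{a',b'\}$ is strictly higher than $\{a,b\}$.

The set $Z\cup Y$ is an essential subset of $X$ that lies in no child of $X$. Its label is therefore $(a,b)$ as well. Consequently neither $Z\cup Y$ nor $Z$ separates $\{a',b'\}$. From $a'\in Y$ we get $b'\in Z\cup Y$, then $b'\in Z$, and then $a'\in Z$. This contradiction proves (S2).

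It remains to compute the children of a set $X$ with label $(a,b)$. Let $Y$ be a child.

- If $a\notin Y$, the member of $\mathcal M(X-a)$ containing $Y$ has a label other than $(a,b)$, and so equals $Y$.
- If $a\in Y$, the label $(a',b')$ of $Y$ is higher than $(a,b)$, which forces $b'\in X$. The member of $\mathcal M(X-b')$ containing $Y$ separates this higher pair, and so equals $Y$.

The children are thus the maximal sets of label other than $(a,b)$ in $\bigcup_{w\in X}\mathcal M(X-w)$. Lemma 3 computes them.

*Case* (D). We show by induction that the roots exist. No essential set overlaps a member of $\mathcal M(V)$. Let $Y$ be a child of $X$, and let $Z$ be an essential set overlapping $Y$. If $Z\subseteq X$, then $a_X\in Z$, since otherwise $Y\cup Z$ contradicts the maximality of $Y$. If $Z\not\subseteq X$, then $Z$ overlaps $X$, and again $a_X\in Z$. Hence $Y$ and the essential sets overlapping it intersect pairwise, and Lemma 6 provides $a_Y$.

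A vertex $a\in Y$ is a valid root exactly when no member of $\mathcal M(V-a)$ overlaps $Y$. So a root is found in polynomial time.

For (S2), let $X$ be the smallest member containing an essential set $Z$. Then $a_X\in Z$, because $Z$ lies in no child of $X$. A member $Y\subsetneq X$ that meets $Z$ is contained in $Z$ or overlaps it. In either case $a_Y\in Z$. □

### 4.3 The Main Theorem

**Theorem 8** *In case* (U) *or* (D), *let $\mathcal L$ be a skeleton, and let $\mathbf T(x)$ be the transportation problem defined in Section 1. A vector $x\in\mathbb R_+^V$ belongs to $P$ if and only if $\mathbf T(x)$ is feasible.*

**Proof.** A set of bins consists of some $Z\subseteq V$ and some $\mathcal I\subseteq\mathcal L$. Call an item *confined* if all its admissible bins lie in $Z\cup\mathcal I$. Hall's condition reads $x(Z)\ge g(Z,\mathcal I)$, where

$$g(Z,\mathcal I)=\Bigl(\sum_{e\text{ confined}}c(e)-\sum_{v\in Z}\kappa(\{v\})\Bigr)+\Bigl(\sum_{Y\text{ confined}}R(Y)-\sum_{Y\in\mathcal I}R(Y)\Bigr).\tag{4}$$

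Partition $Z$ into classes $Z_1,\dots,Z_t$, putting two vertices in the same class when no member of $\mathcal L-\mathcal I$ separates them. An arc is confined exactly when its ends lie in one class. The first bracket in (4) therefore equals $-\sum_i\kappa(Z_i)$.

Assume first that $x\in P$. The second bracket is at most the sum of $R(Y)$ over the confined items $Y\notin\mathcal I$. For such a $Y$ we have $a_Y\in Z$, and $Y$ is the smallest member of $\mathcal L-\mathcal I$ containing $a_Y$. Hence the class $Z_i$ of $a_Y$ lies in $Y$ and determines $Y$. By (S1), $R(Y)\le R(Z_i)$. As $R\ge0$, it follows that

$$g(Z,\mathcal I)\le\sum_i\bigl(R(Z_i)-\kappa(Z_i)\bigr)\le\sum_i x(Z_i)=x(Z).$$

So $\mathbf T(x)$ is feasible.

Conversely, assume that $\mathbf T(x)$ is feasible. Let $Z$ be essential, let $X$ be the smallest member of $\mathcal L$ containing $Z$, and put

$$\mathcal I=\{Y\in\mathcal L\mid Y\subsetneq X,\ Y\cap Z\ne\emptyset\}.$$

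Every member of $\mathcal L-\mathcal I$ contains $Z$ or is disjoint from it, so $Z$ is a single class. Let $Y\in\mathcal I\cup\{X\}$. By (S2) we have $a_Y\in Z$, and thus every $W\in\mathcal L$ with $a_Y\in W\subsetneq Y$ belongs to $\mathcal I$. The item $Y$ is therefore confined. Hence the second bracket in (4) is at least $R(X)=R(Z)$, and

$$x(Z)\ge g(Z,\mathcal I)\ge R(Z)-\kappa(Z).$$

By Lemma 2, $x\in P$. □

For an integer vector $\bar x\in P$, let $S$ consist of $\bar x(v)$ copies of each vertex $v$. Call a subset of $S$ *sufficient* if its vector of multiplicities lies in $P$.

**Corollary 9** *In cases* (U) *and* (D), *the sufficient sets are the spanning sets of a gammoid $M(\bar x)$.*

**Proof.** Split the items of $\mathbf T(\bar x)$ into units and its bins into unit slots. The slots are the elements of $S$ together with the set $S_0$ of slots already present in $\mathbf T(0)$. Let $M$ be the transversal matroid whose independent sets are the sets of slots that can be matched to units. By Theorem 8, the rank of $M$ is the number of units, and $S'\subseteq S$ is sufficient exactly when $S_0\cup S'$ spans $M$. Take $M(\bar x)=M/S_0$. □

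### 4.4 The Converse

**Lemma 10** *Consider a transportation problem with bin set $B$ and item set $I$, where the items have integer amounts $\alpha_i$ of total $q>0$. In each of the cases* (U) *and* (D), *we can construct in polynomial time an instance with $V\supseteq B$ and $\delta\le q$, and fix integer values of $x$ on $V-B$, so that $x\in P$ exactly when the items fit into bins of capacities $x(v)$, $v\in B$.*

**Proof.** For $J\subseteq I$ and $C\subseteq B$, let $\nu(J,C)$ be the number of admissible pairs $(i,v)$ with $i\in J$ and $v\notin C$.

For (D), take $V=B\cup I\cup\{t\}$ and $k=q$. Add an arc $(v,i)$ of capacity $q$ for each admissible pair, an arc $(i,t)$ of capacity $\alpha_i$ for each item, and an arc of capacity $q$ from $t$ to every other vertex. Fix $x=0$ outside $B$. Sets avoiding $t$ have $p\le0$, and

$$p(\{t\}\cup J\cup C)=\alpha(J)-q\,\nu(J,C).$$

For (U), take $V=B\cup I\cup\{t,z\}$, and let $\deg$ count the admissible pairs at an item or a bin. Add an edge $iv$ of capacity $q$ for each admissible pair. Add edges $it$, $iz$ and $vt$ of capacities $\alpha_i$, $q\deg(i)$ and $q\deg(v)$, respectively. The only positive requirement is $r(t,z)=\kappa(\{t\})$. Counting the cut edges gives

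$$p(\{t\}\cup J\cup C)=\alpha(J)-2q\,\nu(J,C).$$

The complement of this set has the same value of $p$, and all remaining sets have $p\le0$. Fix $x(z)=q$, which satisfies every set containing $z$, and fix $x=0$ on $I\cup\{t\}$.

In both cases the nontrivial constraints are $x(C)\ge\alpha(J)$ for $\nu(J,C)=0$. These are Hall's conditions. □

**Theorem 11** *In each of the cases* (U) *and* (D), *the minors of the matroids $M(\bar x)$ are exactly the gammoids.*

**Proof.** Gammoids are closed under minors, so one inclusion follows from Corollary 9. For the other, it suffices to obtain every transversal matroid of positive rank $q$. Such a matroid on $B$ has a presentation by $q$ sets, which we regard as unit items. Apply Lemma 10. Let $\bar x$ be 1 on $B$ and take the fixed values elsewhere. In case (U), contract the copies of $z$. The resulting matroid has the required spanning sets. □

## 5 Problems Solvable by Matching

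### 5.1 Sources of Capacity Two

An *offer* is a vector $y_j\in\mathbb Z_+^V$ with a price $\pi_j\ge0$. Its *size* is $y_j(V)$. We seek a cheapest set of offers whose sum lies in $P$. A source of capacity $h$ at $v$ is the offer $h\chi_v$. Offers of size one are handled by Frank's greedy algorithm. For size two we use the reduction of gammoid parity to matching due to Tong, Lawler and Vazirani [22].

**Theorem 12** *In cases* (U) *and* (D), *if all offers have size at most two, a cheapest feasible set of offers can be found in polynomial time, whenever one exists.*

**Proof.** Start from the bipartite graph of $\mathbf T(0)$. For each unit of an offer at a vertex $v$, add a node, called a *port*, adjacent to all items that may be shipped to $v$. Give an offer of size one a second port adjacent to no item. Join the two ports of offer $j$ by an edge of weight $\pi_j$. All other edges have weight zero.

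We assign nonnegative integers to the edges. The total at an item must equal its amount, the total at a bin must not exceed its capacity, and the total at a port must not exceed one. An assignment of maximum weight is found in polynomial time by weighted $b$-matching with upper and lower bounds [21].

By Theorem 8, a set of offer edges can be used simultaneously exactly when the remaining offers sum to a point of $P$. Maximizing the weight thus maximizes the total price of the offers that are not bought. □

For example, suppose that sources of unlimited supply may be placed at the midpoints of the edges of an undirected multigraph with unit capacities. Subdivide every edge. A midpoint has degree two, so a supply above two is useless there. Hence this version of source location is polynomial for arbitrary prices and vertex demands.

### 5.2 Augmentation with Degree Lists

A set of integers is *dense* if consecutive elements differ by at most two. Cornuéjols [5] gave a polynomial algorithm that, for a graph with a dense list at each node, finds a spanning subgraph with all degrees in the lists or shows that none exists. Parallel edges may be allowed, since each can be subdivided by a node with list $\{0,2\}$.

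**Theorem 13** *Let $G$ be a connected undirected multigraph with $m$ edges and arbitrary requirements $r$. Let a dense list $L_v\subseteq\{0,\dots,N\}$ be given for each vertex. In time polynomial in the input size, $m$ and $N$, we can find an augmentation $H$ with the fewest edges subject to $\deg_H(v)\in L_v$ for all $v$, or show that none exists.*

**Proof.** We may assume $r\le m+N$, since otherwise there is no solution. For each $\gamma=0,\dots,\lfloor nN/2\rfloor$, add to the bipartite graph of $\mathbf T(0)$ a filler item of amount $2\gamma$ that is adjacent to every bin. Replace each edge by as many parallel edges as the amount of its item.

Prescribe for each item a degree equal to its amount, and for each bin $Y\in\mathcal L$ the degree $R(Y)$. Give the bin $v$ the dense list $\kappa(\{v\})+(L_v\cap[0,\gamma])$.

In $\mathbf T(0)$ the total capacity equals the total amount. Hence any subgraph with these degrees defines a vector $x(v)=\deg(v)-\kappa(\{v\})$ with $x(V)=2\gamma$, and $x\in P$ by Theorem 8. Conversely, let $x\in P$ satisfy $x(V)=2\gamma$ and $x(v)\in L_v\cap[0,\gamma]$. An integral solution of $\mathbf T(x)$ leaves exactly $2\gamma$ units of capacity for the filler, and so gives such a subgraph.

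Cornuéjols' algorithm finds the least feasible $\gamma$ together with $x$. The proof of Lemma 4 then constructs $H$, each split being found by minimum cut computations. □

Dense lists include intervals and intervals with a parity condition. We may therefore require, for instance, that $G+H$ be Eulerian.

## 6 The General Cost Case

We now minimize $\sum_v f_v(x(v))$ over $P\cap\mathbb Z^V$, where each $f_v$ is nondecreasing and is given by an oracle. If the $f_v$ are concave on $\mathbb R_+$, this also gives the minimum over $P$, because $P$ is integral.

By Lemmas 2 and 3 the problem splits over $\mathcal M(V)$. For each $X\in\mathcal M(V)$ we need a cheapest $X$-feasible integer vector of sum $p(X)\le\delta$.

### 6.1 An Algorithm Based on Linear Representation

**Lemma 14** *Let $X\in\mathcal M(V)$ and $h=p(X)$. In randomized time polynomial in $h$ and the input size, we can find vectors $w_{v,j}\in\mathbb F^h$ $(v\in X,\ 1\le j\le h)$ over a large finite field such that the following holds with high probability. A vector $y\in\mathbb Z_+^X$ with $y(X)=h$ is $X$-feasible exactly when the vectors $w_{v,j}$ with $j\le y(v)$ form a basis.*

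**Proof.** Let $x^0$ be $0$ on $X$ and $\delta$ elsewhere. By Lemma 2, $y$ is $X$-feasible exactly when $x^0+y\in P$.

View $\mathbf T(x^0)$ as a flow problem from a source, through the items and the bins, to a sink. Compute a maximum flow, and let $h'$ be the amount left unshipped. After the bins are enlarged by $y$, every source–sink path in the residual network must end with new capacity. By Theorem 8, $y$ is therefore $X$-feasible exactly when the old residual network can carry $h'$ units from the source to $X$, with at most $y(v)$ units ending at $v$. In particular, the least sum of an $X$-feasible vector is $h'$, and Lemma 3 gives $h'=h$.

Cap the residual capacities at $h$ and replace the arcs by parallel unit arcs. Add $h$ arcs entering the source and $h$ arcs leaving each $v\in X$, all with new other ends. Paths from the former to the latter in the line digraph define a gammoid of rank $h$ whose bases express the stated condition. A linear representation of a gammoid given by a digraph can be computed in randomized polynomial time, with exponentially small error probability [16]. □

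We use the following theorem of Fomin, Lokshtanov, Panolan and Saurabh [7], applied to each set size separately. Given a matrix of rank $h$ and a family of independent column sets with costs, one can compute in time $2^{\mathrm O(h)}$ times a polynomial a *representative* subfamily of at most $2^h$ sets. This means that whenever a column set is completed to a basis by a disjoint member of the family, it is so completed by a retained member of no greater cost.

**Theorem 15** *In cases* (U) *and* (D), *a monotone separable cost can be minimized over $P\cap\mathbb Z^V$ in $\mathrm O^*(2^{\mathrm O(\delta)})$ time, with success probability at least $2/3$. If the values $f_v(0),\dots,f_v(\delta)$ are polynomially bounded nonnegative integers, then $\mathrm O^*(2^\delta)$ time suffices.*

**Proof.** Fix $X\in\mathcal M(V)$ and apply Lemma 14. Process the vertices of $X$ one by one. At $v$, extend every retained partial solution by each choice $y(v)\in\{0,\dots,h\}$. Discard the dependent extensions and keep a representative subfamily of the others. After each step, some retained partial solution extends to an optimal one. This proves the first claim.

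For the second we use extensor coding [3]. In the exterior algebra of $\mathbb F^h$, with indeterminates $\xi_{v,j}$ and $\tau$, consider

$$\bigwedge_{v\in X}\ \sum_{j=0}^h\xi_{v,j}\,\tau^{f_v(j)}\,w_{v,1}\wedge\dots\wedge w_{v,j}.$$

In the component of degree $h$, each $y$ with $y(X)=h$ contributes its own monomial in $\xi$. This monomial is multiplied by the determinant of the chosen vectors and by $\tau$ raised to the cost of $y$. So the lowest power of $\tau$ that occurs is the optimal cost.

Substituting random field elements for $\xi$ preserves this power with high probability. The product is evaluated by $\mathrm O(nh)$ multiplications by a single vector, each taking $\mathrm O(h2^h)$ operations on polynomials in $\tau$. An optimal $y$ is recovered by fixing its coordinates one at a time. □

### 6.2 Directed Networks with In- and Out-Demands

The directed problem of [2, 10, 11] asks for a set of sources that can send $k$ units to each vertex and receive $l$ units from it. Let $P^-$ be the polyhedron of type (D) for $k$, and let $P^+$ be that of the reversed network for $l$. We minimize $\sum_v f_v(x^-(v),x^+(v))$ over integer $x^-\in P^-$ and $x^+\in P^+$, where $f_v$ is nondecreasing in both arguments. The weighted source location problem charges a fixed price whenever $x^-(v)+x^+(v)>0$.

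**Theorem 16** *This problem can be solved in $\mathrm O^*(2^{\mathrm O(k+l)})$ time, with success probability at least $2/3$.*

**Proof.** Let $\mathcal M^-$ and $\mathcal M^+$ be the two families of maximal essential sets. We may take $x^-$ and $x^+$ minimal. Each member of either family then imposes one basis condition from Lemma 14, of rank at most $k$ or $l$.

Group the vertices into *cells* according to the members of $\mathcal M^-$ and $\mathcal M^+$ that contain them, if any. Each cell takes part in at most two basis conditions. As in Theorem 15, compute a representative family of its assignments in the direct sum of the corresponding matroids. This leaves at most $2^{k+l}$ options per cell. Replacing assignments cell by cell shows that some optimal solution uses only these options.

Bárász, Becker and Frank [2] proved that there is a tree on $V$ in which every in-solid set of the network, and every in-solid set of its reverse, induces a subtree. Hence the intersection graph on the disjoint union of $\mathcal M^-$ and $\mathcal M^+$ is chordal. It is also bipartite, and therefore a forest. Its edges correspond to the cells that take part in two conditions.

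Root this forest and work upward. For each node $X$ and each option of the cell shared with its parent, if there is one, compute the cheapest completion in the subtree of $X$. To do so, process the other cells of $X$ one at a time and keep representative families. An option of a cell shared with a child is charged its own cost plus the optimum already computed for that child and option. Each such computation takes $\mathrm O^*(2^{\mathrm O(k+l)})$ time. □

### 6.3 Lower Bounds

**Theorem 17** *In each of the cases* (U) *and* (D), *the following hold.*

(a) *Finding a cheapest feasible set of sources of capacity at most three is* NP-*hard.*

(b) *If fixed charges with polynomially bounded integer prices can be minimized over $P$ in $\mathrm O^*((2-\varepsilon)^\delta)$ time for some $0<\varepsilon<1$, then Set Cover on $q$ elements can be solved in $\mathrm O^*((2-\varepsilon)^q)$ time.*

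**Proof.** Given a feasible Set Cover instance on $q$ elements, regard the elements as unit items and the sets as bins, and apply Lemma 10.

For (a), use instances whose sets have size three, which are NP-hard. Offer a source of capacity three and price one at each bin. In case (U), also offer $q$ free unit sources at $z$.

For (b), charge one for a positive supply at a bin, nothing at $z$, and $|B|+1$ at every other vertex.

In both constructions the optimal cost is the size of a smallest cover, and $\delta\le q$. □

## 7 Concluding Remarks

We have shown that the covering constraints of undirected networks with arbitrary requirements, and of directed networks with a uniform demand, are the feasibility conditions of one transportation problem built on a laminar family. Up to minors, the associated matroids are exactly the gammoids.

Two questions remain. Case (D) includes the constraint for $X=V$, so it does not cover all degree vectors of augmentations to a $k$-arc-connected digraph, and we do not know whether these have a similar description. Also, the algorithms of Section 6 are randomized, and we have not obtained deterministic algorithms with comparable running times.
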